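# The worst-case local convergence rate of alternating schemes for convex problems in the TT format

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rohwedder and Uschmajew proved that the alternating linear scheme (ALS) for a strictly convex $C^2$ functional converges locally to any local minimizer of full tensor train (TT) rank at which the Hessian on the TT manifold is positive definite. Their contraction factor $q<1$ is not quantified. Under the same assumptions we determine its worst case, over all ranks and mode sizes, in terms of the order $d$ and the condition number $\kappa$ of that Hessian. Up to absolute constants, the infimum of $1-q$ is
$$\kappa^{-1}d^{-\alpha},\qquad \alpha=\frac2\pi\arcsin\frac{\kappa-1}{\kappa+1}.$$
The matching examples are quadratic and have TT ranks $d$. For back-and-forth sweeps the result describes the actual asymptotic rate. We also give a criterion for positive definiteness of the Hessian that is logarithmic in $d$. For strongly convex functionals with bounded Hessian and a sufficiently small gradient at the solution, we obtain a radius of convergence that does not involve $d$.

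**Key words.** ALS, tensor train, convergence rate, multiplicative Schwarz method, Schwarz lemma

**AMS subject classifications.** 15A69, 65K10, 65F10

## 1. Introduction

High-dimensional linear systems and approximation problems can often be written as the minimization of a convex functional $J$ on a space of tensors of order $d$. The tensor train (TT) format [11] represents the unknown by $d$ small components, and the alternating linear scheme (ALS) [7] optimizes these one after another. Since the format is designed for large $d$, one would like to know how the number of sweeps grows with $d$.

The basic local result is due to Rohwedder and Uschmajew [15, Theorems 3.7 and 3.10]. At a nondegenerate minimizer of full TT rank, ALS converges linearly, with a rate bounded by the energy norm $q<1$ of a block Gauss–Seidel matrix. Oseledets, Rakhuba and Uschmajew related the linearized iteration to multiplicative Schwarz methods [12] and extended the theorem to overrelaxation [13]. The explicit formulas for rates in these two papers concern matrices. Espig, Hackbusch and Khachatryan [4] studied convergence in general multilinear formats. To our knowledge, the worst-case dependence of $q$ on $d$ has not been determined.

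The theory of subspace corrections offers a variational identity for $q$ [18], which still has to be evaluated. It also suggests a mild dependence on $d$. For the classical Gauss–Seidel method with $d$ unknowns and fixed condition number, $1-q$ decays at worst like a power of $1/\log d$ [14]. Logarithmic bounds also hold for suitably scaled Schwarz methods [5]. In ALS, however, the corrections are undamped and all subspaces overlap.

The purpose of this paper is to find the worst case for ALS. It turns out to be a power of $d$ whose exponent depends on the conditioning. For $\kappa\ge1$ put
$$
\alpha=\frac2\pi\arcsin\frac{\kappa-1}{\kappa+1},\qquad
\Gamma(d,\kappa)=\frac{(\kappa+1)^2}{4\kappa}\,\sinh^2\Big(\frac\alpha2\log 4d\Big).\tag{1.1}
$$
Let $q_{\max}(d,\kappa)$ be the supremum of $q$ over all problems of order $d$ that satisfy the assumptions of [15] and whose Hessian on the TT manifold has condition number at most $\kappa$. Ranks and mode sizes are arbitrary. We prove that for all $d\ge2$ and $\kappa\ge1$,
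$$
\frac1{20}\,\Gamma(d,\kappa)\le\frac{q_{\max}^2}{1-q_{\max}^2}\le 8\,\Gamma(d,\kappa).\tag{1.2}
$$

The proof encodes a linearized sweep in a polynomial of degree less than $d$ whose values lie inside a branch of a hyperbola. The Schwarz lemma gives the upper bound, and the conformal map onto that region yields the slow examples. The idea of looking for a power law came from Steklov's problem, where orthogonal polynomials can grow polynomially although the weight is bounded above and below [3]. No result on that problem is used.

Section 2 describes how the ALS subspaces are arranged. Section 3 proves the two halves of (1.2) in Theorems 3.2 and 3.5. Section 4 bounds $\kappa$ in terms of the data, which replaces the factor $d-1$ in the gap condition of [15, Theorem 4.2] by $\lceil\log_2d\rceil$. It also gives an explicit neighborhood of convergence under stronger assumptions.

## 2. The TT tensor format

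**2.1. Unfoldings and TT rank.** Let $d\ge2$ and $\mathcal V=\mathbb R^{n_1\times\dots\times n_d}$, with Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The spectral norm of a matrix is $\|\cdot\|_2$. The unfolding $\mathbf X^{(i)}$ of $\mathbf X\in\mathcal V$ is the matrix whose rows are indexed by the first $i$ modes. Its column and row spaces are denoted by $\mathcal L_i(\mathbf X)$ and $\mathcal R_i(\mathbf X)$. With $\mathcal L_0=\mathcal R_d=\mathbb R$, they satisfy
$$
\mathcal L_i\subseteq\mathcal L_{i-1}\otimes\mathbb R^{n_i},\qquad \mathcal R_{i}\subseteq\mathbb R^{n_{i+1}}\otimes\mathcal R_{i+1}\qquad(1\le i<d).\tag{2.1}
$$

Fix positive integers $\mathbf r=(r_1,\dots,r_{d-1})$ and set $r_0=r_d=1$. The TT parametrization is the multilinear map
$$\tau(\mathbf U_1,\dots,\mathbf U_d)(x_1,\dots,x_d)=U_1(x_1)\cdots U_d(x_d),\qquad U_i(x_i)\in\mathbb R^{r_{i-1}\times r_i}.$$
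Its image $\mathcal T_{\le\mathbf r}$ consists of the tensors with $\operatorname{rank}\mathbf X^{(i)}\le r_i$ for all $i$. The tensors with equality for all $i$ form the set $\mathcal T_{\mathbf r}$.

We use the following facts from [6, 15, 16]. The set $\mathcal T_{\mathbf r}$ is an embedded submanifold of $\mathcal V$, and $\tau$ is a submersion from the open set $\tau^{-1}(\mathcal T_{\mathbf r})$ onto it. For $\mathbf X=\tau(\mathbf U)\in\mathcal T_{\mathbf r}$, the linear map $\mathbf W_i\mapsto\tau(\mathbf U_1,\dots,\mathbf W_i,\dots,\mathbf U_d)$ is injective with range
$$T_i(\mathbf X)=\mathcal L_{i-1}(\mathbf X)\otimes\mathbb R^{n_i}\otimes\mathcal R_i(\mathbf X).$$
In particular, $\mathbf X\in T_i(\mathbf X)\subseteq\mathcal T_{\le\mathbf r}$, and the tangent space at $\mathbf X$ is $T_1(\mathbf X)+\dots+T_d(\mathbf X)$.

**2.2. Chains of subspaces.** The upper bound uses only the following property of these spaces.

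**Definition 2.1.** Subspaces $T_1,\dots,T_d$ spanning a finite-dimensional Euclidean space $T$ form a *chain* if there are subspaces
$$\{0\}=N_1\subseteq\dots\subseteq N_d,\qquad T=M_0\supseteq M_1\supseteq\dots\supseteq M_d=\{0\}$$
such that, for $i=1,\dots,d$, the decomposition $T=N_i\oplus T_i\oplus M_i$ is orthogonal and $N_i\perp M_{i-1}$.

In Section 4 the left and right spaces will come from different tensors, so let $\mathbf X',\mathbf X''\in\mathcal T_{\mathbf r}$. For $1\le i<d$, let $P_i$ and $Q_i$ be the orthogonal projections of $\mathcal V$ onto
$$\mathcal L_i(\mathbf X')\otimes\mathbb R^{n_{i+1}\cdots n_d}\qquad\text{and}\qquad\mathbb R^{n_1\cdots n_i}\otimes\mathcal R_i(\mathbf X''),$$
respectively. Put $P_0=Q_d=I$ and $P_d=Q_0=0$. By (2.1), the $P_i$ decrease and the $Q_i$ increase. Hence each of the two families
$$D_i=P_{i-1}-P_i,\qquad F_i=Q_i-Q_{i-1}\qquad(1\le i\le d)$$
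consists of mutually orthogonal projections with sum $I$. Moreover, $P_i$ commutes with $Q_k$ for $i\le k$. For $\mathbf X'=\mathbf X''$, formula (2.2) below is the tangent space projector of Lubich, Oseledets and Vandereycken [9].

**Proposition 2.2.** *The spaces $T_i=\operatorname{ran}P_{i-1}Q_i$ form a chain in their sum $T$. The orthogonal projection onto $T$ satisfies*
$$
P_T=\sum_{i=1}^dD_iQ_i=\sum_{i=1}^dP_{i-1}F_i,\qquad I-P_T=\sum_{i<k}D_iF_k.\tag{2.2}
$$

*Proof.* For fixed $i$ consider
$$\sum_{k<i}D_kQ_k+P_{i-1}Q_i+\sum_{k>i}P_{k-1}F_k.$$
Every term is an orthogonal projection, and the terms within each sum are mutually orthogonal. Let $N_i$ and $M_i$ be the ranges of the first and the last sum. Then $N_i\subseteq\ker P_{i-1}$ and $M_i\subseteq\operatorname{ran}P_i\cap\ker Q_i$. So $N_i,T_i,M_i$ are mutually orthogonal, and $N_i\perp M_{i-1}$.

Passing from $i$ to $i+1$ changes the operator by
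$$D_iQ_i+P_iQ_{i+1}-P_{i-1}Q_i-P_iF_{i+1}=0.$$
Its range therefore contains all $T_k$. Since each term maps into some $T_k$, the operator is $P_T$. The cases $i=d$ and $i=1$ give the two formulas for $P_T$, and the last formula follows from $I-P_T=\sum_iD_i(I-Q_i)$. ∎

## 3. The local convergence rate of the alternating linear scheme

**3.1. The iteration and the main assumption.** Let $J\colon\mathcal V\to\mathbb R$ be a strictly convex $C^2$ functional and $j=J\circ\tau$. On the level of tensors, optimizing the $i$th component is the micro-step
$$S_i(\mathbf X)=\operatorname*{argmin}_{\mathbf Z\in T_i(\mathbf X)}J(\mathbf Z),$$
whatever rescaling of the components is used [15, Proposition 3.3]. We consider the one-directional sweep and the symmetric sweep,
$$S=S_d\circ\dots\circ S_1,\qquad S_{\rm sym}=S_1\circ\dots\circ S_d\circ S.$$
Since $S_i\circ S_i=S_i$, iterating $S_{\rm sym}$ gives the back-and-forth scheme of [7].

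Let $\mathbf X^*=\tau(\mathbf U^*)\in\mathcal T_{\mathbf r}$ be a critical point of $J$ on $\mathcal T_{\mathbf r}$. Write $T_i=T_i(\mathbf X^*)$, and let $T$ be the tangent space. The Hessian of $J|_{\mathcal T_{\mathbf r}}$ at $\mathbf X^*$ is the symmetric operator $H$ on $T$ with
$$
j''(\mathbf U^*)[\mathbf W,\mathbf W]=\langle w,Hw\rangle,\qquad w=\tau'(\mathbf U^*)\mathbf W.\tag{3.1}
$$

**Main assumption (MA).** *The operator $H$ is positive definite.*

By (3.1), this holds exactly when $\mathbf U^*$ is a local minimizer and $j''(\mathbf U^*)$ has the largest possible rank. That is the assumption of [15].

For a positive definite operator $A$ we write $\langle u,v\rangle_A=\langle u,Av\rangle$. Let $\Pi_i$ be the $H$-orthogonal projection of $T$ onto $T_i$, and put
$$E=(I-\Pi_d)\cdots(I-\Pi_1),\qquad q=\|E\|_H.$$
As the $T_i$ span $T$, we have $q<1$. The next proposition restates the convergence theorem of [15] and records in what sense $q$ is attained.

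**Proposition 3.1.** *Assume* (MA). *Then $S$ and $S_{\rm sym}$ are well defined near $\mathbf X^*$, and the following holds for starting points in $\mathcal T_{\mathbf r}$ close to $\mathbf X^*$.*

(i) *The iterates $\mathbf X^n$ of $S$ satisfy $\limsup_n\|\mathbf X^n-\mathbf X^*\|^{1/n}\le q$. Moreover,*
$$\limsup_{\mathcal T_{\mathbf r}\ni\mathbf X\to\mathbf X^*}\frac{J(S(\mathbf X))-J(\mathbf X^*)}{J(\mathbf X)-J(\mathbf X^*)}=q^2.$$

(ii) *The iterates of $S_{\rm sym}$ satisfy $\limsup_n\|\mathbf X^n-\mathbf X^*\|^{1/n}\le q^2$. Equality holds on an open subset of $\mathcal T_{\mathbf r}$ whose closure contains $\mathbf X^*$.*

*Proof.* The diagonal blocks of $j''(\mathbf U^*)$ are positive definite. By the implicit function theorem, the equation $\partial_ij=0$ locally determines the $i$th component as a $C^1$ function of the others. By strict convexity this solution is the minimizer. So $S_i$ is a $C^1$ map on $\mathcal T_{\mathbf r}$ near its fixed point $\mathbf X^*$. Differentiating and using (3.1) gives $S_i'w-w\in T_i$ and $HS_i'w\perp T_i$, that is, $S_i'(\mathbf X^*)=I-\Pi_i$. In particular, $q$ is the number $|S'(\mathbf U^*)|_E$ of [15].

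In the chart $u=P_T(\mathbf X-\mathbf X^*)$, the sweep is $u\mapsto Eu+o(\|u\|)$, and $J(\mathbf X)-J(\mathbf X^*)=\frac12\|u\|_H^2+o(\|u\|^2)$. This proves (i).

The derivative of $S_{\rm sym}$ is $E^\dagger E$, where $E^\dagger$ is the $H$-adjoint. Its norm $q^2$ is its largest eigenvalue, which gives the inequality in (ii). For the equality we may assume $q>0$. Split $u=u'+u''$ into its part $u'$ in the top eigenspace and the $H$-orthogonal remainder. On the cone $\|u''\|_H<\|u'\|_H$, the next iterate $u_+$ satisfies
$$\|u'_+\|_H=(q^2+o(1))\|u'\|_H,\qquad \|u''_+\|_H\le(\lambda+o(1))\|u'\|_H$$
for some $\lambda<q^2$. Hence the intersection of this cone with a small ball is invariant, and the rate there is exactly $q^2$. ∎

**3.2. The upper bound.** The main result needs no assumption beyond (MA).

**Theorem 3.2.** *Assume* (MA), *and let $H$ have condition number at most $\kappa$. Then*
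$$\frac{q^2}{1-q^2}\le8\,\Gamma(d,\kappa).$$

The case $\kappa=1$ follows by letting $\kappa\downarrow1$, so in the proofs we take $\kappa>1$. Then $0<\alpha<1$, and we abbreviate
$$\beta=\frac{\pi\alpha}2,\qquad\varepsilon=\sin\beta=\frac{\kappa-1}{\kappa+1},\qquad c=\cos\beta=\frac{2\sqrt\kappa}{\kappa+1},\qquad \Gamma=\Gamma(d,\kappa).$$
Thus $c^2\Gamma=\sinh^2(\frac\alpha2\log4d)$. From $\varepsilon\le\pi\alpha/2$ and $d\ge2$ we get
$$\varepsilon^2\le(\pi/\log8)^2c^2\Gamma\le2.3\,c^2\Gamma.\tag{3.2}$$

Both halves of (1.2) rest on the function
$$\psi(z)=\sinh^2\big(\alpha\operatorname{artanh}\sqrt z\big),\qquad 1+2\psi(z)=\cosh\big(2\alpha\operatorname{artanh}\sqrt z\big).$$
It is holomorphic in the unit disc, vanishes at $0$ and has nonnegative Taylor coefficients. The function $1+2\psi$ is the classical conformal map (see, e.g., [8]) of the disc onto the interior of the closed convex set
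$$\Omega=\{x+\mathrm iy:\ x>0,\ x^2/c^2-y^2/\varepsilon^2\ge1\}.$$
Indeed, $2\alpha\operatorname{artanh}$ is an odd bijection from the disc onto the strip $|\operatorname{Im}\zeta|<\beta$. The function $\cosh$ maps this strip onto the interior of $\Omega$ and identifies only $\zeta$ with $-\zeta$.

The set $\Omega$ enters through an identity that is checked by expansion. For $s\in\mathbb R$ and $1+2h=x+\mathrm iy$,
$$
4\big(\varepsilon^2s(s+1)-|h-s|^2\big)=\varepsilon^2\Big(\frac{x^2}{c^2}-\frac{y^2}{\varepsilon^2}-1\Big)-\Big(c(1+2s)-\frac xc\Big)^2.\tag{3.3}
$$

**Lemma 3.3.** *Let $h$ be a polynomial of degree at most $d-1$ with $h(0)=0$. Suppose that for each $z$ with $|z|=1$ there is $s\ge0$ such that*
$$|h(z)-s|\le\varepsilon\sqrt{s(s+1)}.\tag{3.4}$$
*Then $|h(1)|\le\mathrm e\,c^2\Gamma$.*

*Proof.* Let $|z|=1$ and $1+2h(z)=x+\mathrm iy$. By (3.4), $x\ge(1-\varepsilon)(1+2s)>0$, and so (3.3) gives $1+2h(z)\in\Omega$. By the Poisson formula and convexity, $1+2h$ maps the whole disc into $\Omega$. We may assume $h\ne0$. Then $1+2h$ is an open map, so it sends the open disc into the interior of $\Omega$.

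The Schwarz lemma, applied to $\psi^{-1}\circ h$, gives $h=\psi\circ\omega$ with $|\omega(z)|\le|z|$. Hence $|h(z)|\le\psi(|z|)$. Put $\rho=1-1/d$. The maximum principle for $h(z)/z^{d-1}$ on $|z|\ge\rho$ yields
$$|h(1)|\le\rho^{1-d}\psi(\rho)\le\mathrm e\,\psi(\rho).$$
Finally, $\operatorname{artanh}\sqrt\rho=\frac12\log\frac{(1+\sqrt\rho)^2}{1-\rho}\le\frac12\log4d$. ∎

**Lemma 3.4.** *Let $T_1,\dots,T_d$ be a chain in $T$, and let $A$ be a symmetric positive definite operator on $T$ with condition number at most $\kappa$. Suppose that $e_0,\dots,e_d\in T$ satisfy*
$$e_i-e_{i-1}\in T_i,\qquad Ae_i\perp T_i\qquad(1\le i\le d).\tag{3.5}$$
*Then $\|e_d\|_A^2\le8\Gamma\,\big(\|e_0\|_A^2-\|e_d\|_A^2\big)$.*

*Proof.* Scale $A$ so that its spectrum lies in $[1-\varepsilon,1+\varepsilon]$. With $\delta_i=e_i-e_{i-1}$, (3.5) gives
$$\|e_0\|_A^2-\|e_d\|_A^2=\sum_i\|\delta_i\|_A^2.$$
If this number is zero, then $Ae_0$ is orthogonal to every $T_i$, and all $e_i$ vanish. Otherwise we normalize it to $1$.

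Decompose $Ae_i=p_i+f_i$ with $p_i\in N_i$ and $f_i\in M_i$ for $i\ge1$, and put $p_0=0$, $f_0=Ae_0$. Then
$$A\delta_i=a_i+b_i,\qquad a_i=p_i-p_{i-1}\in N_i,\qquad b_i=f_i-f_{i-1}\in M_{i-1}.$$
The chain property implies
$$
\langle a_i,\delta_k\rangle=\langle a_i,b_k\rangle=0\quad(i\le k),\qquad\langle\delta_i,b_k\rangle=0\quad(i<k).\tag{3.6}
$$

Complexify $T$, with inner products conjugate linear in the first argument. For $|z|=1$ let
$$u=\sum_kz^{-k}A^{-1}a_k,\qquad v=\sum_kz^{-k}A^{-1}b_k,\qquad\text{so that}\quad u+v=\sum_kz^{-k}\delta_k.$$
By (3.6), the three functions
$$
\begin{aligned}
h_1(z)&=\langle u,u+v\rangle_A=\sum_{i,k}z^{i-k}\langle a_i,\delta_k\rangle,\\
h_2(z)&=\langle u+v,v\rangle_A=\sum_{i,k}z^{i-k}\langle\delta_i,b_k\rangle,\\
h_3(z)&=\langle u,Av\rangle_A=\sum_{i,k}z^{i-k}\langle a_i,b_k\rangle
\end{aligned}
$$
contain no negative powers of $z$. They are polynomials of degree at most $d-1$, with $h_1(0)=h_3(0)=0$ and
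$$h_2(0)=\sum_k\langle\delta_k,b_k\rangle=\sum_k\langle\delta_k,A\delta_k\rangle=1.$$

On the unit circle, $h_2-h_1=\|v\|_A^2-\|u\|_A^2$ is real. A polynomial that is real on the circle is constant. With $s=\|u\|_A^2$ we therefore have $\|v\|_A^2=s+1$ at every point of the circle. Consequently $h=h_1-h_3$ satisfies
$$|h(z)-s|=|\langle u,(I-A)v\rangle_A|\le\varepsilon\sqrt{s(s+1)},$$
and Lemma 3.3 applies.

At $z=1$ we have $u=A^{-1}p_d=e_d$, because $M_d=\{0\}$. For $s=\|e_d\|_A^2$ it follows that
$$\mathrm e\,c^2\Gamma\ge s-\varepsilon\sqrt{s(s+1)}\ge s-\tfrac12\big(s+\varepsilon^2(s+1)\big)=\tfrac12(c^2s-\varepsilon^2).$$
By (3.2), $s\le(2\mathrm e+2.3)\Gamma\le8\Gamma$. ∎

*Proof of Theorem 3.2.* The spaces $T_i(\mathbf X^*)$ form a chain by Proposition 2.2. For any $e_0\in T$, the vectors $e_i=(I-\Pi_i)e_{i-1}$ satisfy (3.5) with $A=H$, and $e_d=Ee_0$. Apply Lemma 3.4. ∎

**3.3. Optimality of the bound.** Theorem 3.2 can be improved by at most a constant factor, even for quadratic functionals whose global minimizer lies on the manifold.

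**Theorem 3.5.** *Let $d\ge2$ and $\kappa>1$, and take all $n_i=d+1$ and $\mathbf r=(d,\dots,d)$. There are $\mathbf X^*\in\mathcal T_{\mathbf r}$ and a symmetric positive definite operator $A$ on $\mathcal V$, of condition number at most $\kappa$, such that for $J(\mathbf X)=\frac12\|\mathbf X-\mathbf X^*\|_A^2$,*
$$\frac{q^2}{1-q^2}\ge\frac{\Gamma(d,\kappa)}{2\pi^2}.$$

Here $H=P_TA|_T$, so (MA) holds and $H$ also has condition number at most $\kappa$.

*Proof.* We construct a slow sweep in a function space and then embed it in a tangent space.

*Step 1: boundary values of $\psi$.* Integrals over the unit circle are taken with normalized arc length. Since $|1+2\psi(z)|\le(4/|1-z|)^\alpha$ and $\alpha<1$, the boundary function of $\psi$ is integrable, and dominated convergence gives
$$\int z^k\psi=0\qquad(k\ge0).\tag{3.7}$$
For $z=\mathrm e^{\mathrm i\xi}$ with $0<|\xi|\le\pi$, put $t=\log\cot(|\xi|/4)$. Then
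$$1+2\psi(z)=c\cosh\alpha t\pm\mathrm i\varepsilon\sinh\alpha t.$$
Define a positive integrable function $s$ by $1+2s=c^{-1}\cosh\alpha t$. The right side of (3.3) vanishes for $h=\psi(z)$. Hence
$$\psi=s+\varepsilon\chi\sqrt{s(s+1)}$$
with a measurable function $\chi$ of modulus one.

*Step 2: a slow sweep.* Regard the square integrable $\mathbb C^2$-valued functions on the circle as a real Hilbert space, with inner product $\operatorname{Re}\int f^*g$. Set
$$
B=\begin{pmatrix}1&\varepsilon\chi\\ \varepsilon\bar\chi&1\end{pmatrix},\qquad a=\begin{pmatrix}\sqrt s\\0\end{pmatrix},\qquad b=\begin{pmatrix}0\\ \sqrt{s+1}\end{pmatrix},\qquad\delta=B(a+b).
$$
Multiplication by $B$ is self-adjoint with spectrum in $[1-\varepsilon,1+\varepsilon]$. Pointwise we have $a^*b=0$, $a^*\delta=\psi$ and $\delta^*b=1+\psi$. By (3.7), the vectors
$$a_k=z^ka,\qquad b_k=z^kb,\qquad\delta_k=z^k\delta\qquad(2\le k\le d)$$
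satisfy (3.6). For $1\le i\le d$ define
$$g_i=\sum_{2\le k\le i}a_k-\sum_{i<k\le d}b_k,\qquad e_i=Bg_i.$$
Then $e_i-e_{i-1}=\delta_i$ for $i\ge2$. The Fejér kernel $\varphi=\frac1{d-1}|\sum_{k=2}^dz^k|^2$ has integral one, so
$$
\langle e_d,g_d\rangle=(d-1)\,\bar s,\qquad\langle e_1,g_1\rangle=(d-1)(\bar s+1),\qquad\text{where }\ \bar s=\int\varphi s.\tag{3.8}
$$

To bound $\bar s$ from below, let $|\xi|=\pi\theta/(4d)$ with $0<\theta\le1$. On this arc, $\varphi\ge4(d-1)/\pi^2\ge2d/\pi^2$ and $t\ge\log(\pi/|\xi|)=\log(4d/\theta)$. Using $\sinh(x+y)\ge\mathrm e^y\sinh x$ for $x,y\ge0$, we find
$$s\ge c^{-1}\sinh^2(\alpha t/2)\ge c\,\Gamma\,\theta^{-\alpha}.$$
Since $c=\sin\frac{\pi(1-\alpha)}2\ge1-\alpha$, it follows that
$$
\bar s\ge\frac1{4d}\cdot\frac{2d}{\pi^2}\cdot\frac{c\,\Gamma}{1-\alpha}\ge\frac\Gamma{2\pi^2}.\tag{3.9}
$$

*Step 3: reduction to finite dimension.* Let $\mathcal K$ be the real span of all $a_k$, $b_k$ and $e_i$, and let $A_0$ be the compression of $B^{-1}$ to $\mathcal K$. Its spectrum lies in $[(1+\varepsilon)^{-1},(1-\varepsilon)^{-1}]$. Since $g_i\in\mathcal K$, we have $A_0e_i=g_i$.

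Apply Gram–Schmidt to $a_2,\dots,a_d$ and to $b_d,\dots,b_2$, each in the order written. The resulting vectors $\hat a_k,\hat b_k$ are orthonormal. At most $d$ further vectors complete them to an orthonormal basis of $\mathcal K$. Put
$$\mathcal G_i=\operatorname{span}\big(\{\hat a_k:k\le i\}\cup\{\hat b_k:k>i\}\big).$$
The same space is spanned by the corresponding $a_k$ and $b_k$. So (3.6) gives
$$g_i\in\mathcal G_i\quad(i\ge1),\qquad\delta_i\perp\mathcal G_i\quad(i\ge2).\tag{3.10}$$

*Step 4: realization by a tensor train.* Identify the standard basis tensors of $\mathcal V$ with the words of length $d$ over $\{0,\dots,d\}$. Let $\mathbf X^*$ be the sum of the $d$ words
$$w_1=(0,\dots,0),\qquad w_k=(k,0,\dots,0,1,0,\dots,0,k)\quad(1<k<d),\qquad w_d=(d,0,\dots,0,1),$$
where the letter $1$ of $w_k$ is in position $k$. Their first letters are distinct, and so are their last letters. Hence every unfolding has rank $d$, and $\mathcal L_i$, $\mathcal R_i$ are spanned by the corresponding prefixes and suffixes.

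A word therefore belongs to $T_i$ if its first $i-1$ letters are a prefix of some $w_k$ and its last $d-i$ letters are a suffix of some $w_l$. Otherwise it is orthogonal to $T_i$. This gives:

- each of $w_1,\dots,w_d$ belongs to every $T_i$;
- for $2\le k\le d$, the word $(k-1,0,\dots,0)$ belongs to $T_i$ exactly when $i<k$;
- for $2\le k\le d$, the word $(0,\dots,0,k)$ belongs to $T_i$ exactly when $i\ge k$.

Embed $\mathcal K$ isometrically in $T$ by sending $\hat a_k$ to $(k-1,0,\dots,0)$, $\hat b_k$ to $(0,\dots,0,k)$, and the remaining basis vectors to distinct words $w_l$. Then $\mathcal G_i\perp T_i$, while the orthogonal complement of $\mathcal G_i$ in $\mathcal K$ lies in $T_i$.

Let $A$ equal $A_0$ on $\mathcal K$ and the identity on $\mathcal K^\perp$. Its condition number is at most $(1+\varepsilon)/(1-\varepsilon)=\kappa$. By (3.10), the vectors $e_0:=e_1$ and $e_1,\dots,e_d$ satisfy (3.5) for $H=P_TA|_T$. Thus $Ee_1=e_d$, and (3.8) gives $q^2\ge\bar s/(\bar s+1)$. The claim follows from (3.9). ∎

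Theorems 3.2 and 3.5 prove (1.2). In the next statement, $\asymp$ denotes equality up to absolute constant factors.

**Corollary 3.6.** *For all $d\ge2$ and $\kappa\ge1$,*
$$1-q_{\max}(d,\kappa)\asymp\kappa^{-1}d^{-\alpha}.$$
*If $(\kappa-1)\log d\le1$, then also $q_{\max}(d,\kappa)\asymp(\kappa-1)\log d$.*

*Proof.* By (1.2), $(1-q_{\max})^{-1}\asymp1+\Gamma$. By (3.2),
$$c^2(1+\Gamma)\asymp c^2+\varepsilon^2+c^2\Gamma=\cosh^2\big(\tfrac\alpha2\log4d\big)\asymp d^\alpha,$$
and $c^{-2}\asymp\kappa$. If $(\kappa-1)\log d\le1$, then $\alpha\asymp\kappa-1$ and $\Gamma\asymp(\kappa-1)^2\log^2d$. ∎

For example, $\kappa=3$ gives $\alpha=1/3$. By Proposition 3.1(ii), symmetric ALS then asymptotically needs on the order of $d^{1/3}$ sweeps per digit in the worst case.

## 4. Estimates for the Hessian and for the neighborhood of convergence

Let $\mathbf X^*\in\mathcal T_{\mathbf r}$ be a critical point of $J$ on $\mathcal T_{\mathbf r}$, so that $\mathbf G=\nabla J(\mathbf X^*)$ is orthogonal to the tangent space. For $\mathbf Y\in\mathcal T_{\mathbf r}$, let $\sigma_i(\mathbf Y)$ be the $r_i$th singular value of $\mathbf Y^{(i)}$, and let $\sigma(\mathbf Y)=\min_i\sigma_i(\mathbf Y)$. Put
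$$\ell=\lceil\log_2d\rceil,\qquad\eta(\mathbf Y)=\ell\,\max_{1\le i<d}\frac{\|\mathbf G^{(i)}\|_2}{\sigma_i(\mathbf Y)},\qquad\sigma=\sigma(\mathbf X^*),\qquad\eta=\eta(\mathbf X^*).$$

We use the dyadic splitting familiar from estimates of triangular truncation (cf. [14]). Repeated bisection of $\{1,\dots,d\}$ partitions the pairs $i<k$ into rectangles $\mathcal I\times\mathcal I'$, where $\mathcal I$ and $\mathcal I'$ are the left and right parts of a bisected interval. There are $\ell$ levels, and the intervals on one level are disjoint. We call $m=\max\mathcal I$ the cut of the rectangle. With ${}^+$ denoting the pseudoinverse, matrices $B,C$ of matching sizes satisfy
$$
\big|\langle\mathbf G^{(m)},B\,(\mathbf Y^{(m)})^+C\rangle\big|\le\frac{\eta(\mathbf Y)}\ell\,\|B\|\,\|C\|.\tag{4.1}
$$

**4.1. A condition for positive definiteness.** The following bound makes Theorem 3.2 explicit in terms of $J$ and $\mathbf X^*$.

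**Theorem 4.1.** *If $\mu I\preceq\nabla^2J(\mathbf X^*)\preceq LI$, then $(\mu-\eta)I\preceq H\preceq(L+\eta)I$. In particular, if $\eta<\mu$, then* (MA) *holds and Theorem 3.2 applies with $\kappa=(L+\eta)/(\mu-\eta)$.*

*Proof.* By (2.2), a tangent vector $w$ is the orthogonal sum of the vectors $w_i=D_iQ_iw\in T_i$. Choose $\mathbf W_i$ with $w_i=\tau(\mathbf U_1^*,\dots,\mathbf W_i,\dots,\mathbf U_d^*)$. Let $\tau_{ik}$ be the tensor obtained by replacing both $\mathbf U_i^*$ and $\mathbf U_k^*$ in this way. Then
$$\langle w,Hw\rangle=\langle w,\nabla^2J(\mathbf X^*)w\rangle+2\sum_{i<k}\langle\mathbf G,\tau_{ik}\rangle.$$

Fix a rectangle with cut $m$ and write $w_{\mathcal I}=\sum_{i\in\mathcal I}w_i$. The TT representation gives a full rank factorization $(\mathbf X^*)^{(m)}=BC$. By multilinearity, there are matrices $\dot B,\dot C$ with $w_{\mathcal I}^{(m)}=\dot BC$, $w_{\mathcal I'}^{(m)}=B\dot C$ and
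$$\sum_{(i,k)\in\mathcal I\times\mathcal I'}\tau_{ik}^{(m)}=\dot B\dot C=w_{\mathcal I}^{(m)}(BC)^+w_{\mathcal I'}^{(m)}.$$
By (4.1), the contribution of this rectangle has modulus at most $\frac\eta\ell(\|w_{\mathcal I}\|^2+\|w_{\mathcal I'}\|^2)$. Each of the $\ell$ levels thus contributes at most $\frac\eta\ell\|w\|^2$. ∎

For least squares approximation, $J(\mathbf X)=\frac12\|\mathbf X-\mathbf Y\|^2$ with $\mathbf Y\in\mathcal V$, the condition reads $\eta<1$ and the exponent is $\alpha=\frac2\pi\arcsin\eta$. Let $\overline\sigma_i$ and $\underline\sigma_i$ be the $r_i$th and $(r_i+1)$st singular values of $\mathbf Y^{(i)}$. Let $\rho_i$ be the spectral distance from $(\mathbf X^*)^{(i)}$ to a rank-$r_i$ truncated SVD of $\mathbf Y^{(i)}$. Then $\|\mathbf G^{(i)}\|_2\le\underline\sigma_i+\rho_i$ and $\sigma_i(\mathbf X^*)\ge\overline\sigma_i-\rho_i$. So (MA) holds if
$$\rho_i<\frac{\overline\sigma_i-\ell\,\underline\sigma_i}{\ell+1}\qquad(1\le i<d).$$
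This is the condition of [15, Theorem 4.2] with $d-1$ replaced by $\ell$.

**4.2. An explicit neighborhood.** Under global bounds on $\nabla^2J$ and a stronger condition on $\eta$, the error can be bounded from the first sweep on.

**Theorem 4.2.** *Let $0\prec\mu I\preceq\nabla^2J\preceq LI$ on $\mathcal V$, put $\kappa=L/\mu$, and assume $\eta\le\mu/8$. Let $\mathbf X^0\in\mathcal T_{\le\mathbf r}$ satisfy*
$$\|\mathbf X^0-\mathbf X^*\|\le\frac\sigma{5\kappa}.$$
*Then all micro-iterates of ALS lie in $\mathcal T_{\mathbf r}$. After $n$ one-directional sweeps, each in either direction,*
$$\frac\mu4\|\mathbf X^n-\mathbf X^*\|^2\le J(\mathbf X^n)-J(\mathbf X^*)\le\Big(1-\frac1{4K}\Big)^n\big(J(\mathbf X^0)-J(\mathbf X^*)\big)$$
*with $K=\kappa d$. If $J$ is quadratic, the same holds with $K=1+8\Gamma(d,\kappa)\asymp\kappa d^\alpha$.*

The proof views a nonlinear sweep, after it has been carried out, as a sweep through a fixed chain. To compare that chain with $\mathbf X^*$ we need a curvature estimate with two base points. Estimates with one base point are given in [17] for matrices and in [1, 2] for tensor trains.

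**Lemma 4.3.** *Let $T$ be constructed from $\mathbf X',\mathbf X''\in\mathcal T_{\mathbf r}$ as in Proposition 2.2. For $\mathbf Y\in\mathcal T_{\mathbf r}$, the tensor $\mathbf R=(I-P_T)\mathbf Y$ satisfies*
$$\|\mathbf R\|\le\frac{\|\mathbf Y-\mathbf X'\|\,\|\mathbf Y-\mathbf X''\|}{\sigma(\mathbf Y)},\qquad|\langle\mathbf G,\mathbf R\rangle|\le\eta(\mathbf Y)\,\|\mathbf Y-\mathbf X'\|\,\|\mathbf Y-\mathbf X''\|.$$

*Proof.* Let $1\le m<d$, $\mathcal I\subseteq\{1,\dots,m\}$ and $\mathcal I'\subseteq\{m+1,\dots,d\}$. The projection $D_{\mathcal I}=\sum_{i\in\mathcal I}D_i$ acts on the $m$th unfolding from the left and annihilates $\mathbf X'$. The projection $F_{\mathcal I'}=\sum_{k\in\mathcal I'}F_k$ acts from the right and annihilates $\mathbf X''$. From $\mathbf Y^{(m)}=\mathbf Y^{(m)}(\mathbf Y^{(m)})^+\mathbf Y^{(m)}$ we get
$$
(D_{\mathcal I}F_{\mathcal I'}\mathbf Y)^{(m)}=\big(D_{\mathcal I}(\mathbf Y-\mathbf X')\big)^{(m)}\,(\mathbf Y^{(m)})^+\,\big(F_{\mathcal I'}(\mathbf Y-\mathbf X'')\big)^{(m)}.\tag{4.2}
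$$

By (2.2), $\mathbf R$ is the orthogonal sum of the tensors $D_m(I-Q_m)\mathbf Y$ for $m<d$. By (4.2), their norms are at most $\|D_m(\mathbf Y-\mathbf X')\|\,\|\mathbf Y-\mathbf X''\|/\sigma(\mathbf Y)$. Summing the squares proves the first estimate.

Again by (2.2), $\mathbf R$ is the sum of $D_{\mathcal I}F_{\mathcal I'}\mathbf Y$ over the dyadic rectangles. The second estimate follows from (4.1), (4.2) and the Cauchy–Schwarz inequality on each level. ∎

*Proof of Theorem 4.2.* Write $\Delta(\mathbf X)=J(\mathbf X)-J(\mathbf X^*)$.

*Step 1: an invariant neighborhood.* Let $\mathbf X\in\mathcal T_{\le\mathbf r}$ with $\|\mathbf X-\mathbf X^*\|\le\sigma/2$. By the perturbation bound for singular values, $\mathbf X\in\mathcal T_{\mathbf r}$ and $\eta(\mathbf X)\le2\eta\le\mu/4$. The tensor $\mathbf G$ is orthogonal to the tangent space at $\mathbf X^*$, which contains $\mathbf X^*$. So Lemma 4.3 with $\mathbf X'=\mathbf X''=\mathbf X^*$ gives $|\langle\mathbf G,\mathbf X-\mathbf X^*\rangle|\le\frac\mu4\|\mathbf X-\mathbf X^*\|^2$. Taylor's formula yields
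$$\tfrac\mu4\|\mathbf X-\mathbf X^*\|^2\le\Delta(\mathbf X)\le\tfrac{3L}4\|\mathbf X-\mathbf X^*\|^2.\tag{4.3}$$
Hence $\mathbf X^0$ belongs to
$$\mathcal B=\Big\{\mathbf X\in\mathcal T_{\le\mathbf r}:\ \|\mathbf X-\mathbf X^*\|<\frac\sigma2,\ \ \Delta(\mathbf X)\le\frac{\mu\sigma^2}{32\kappa}\Big\}.$$
For $\mathbf X\in\mathcal B$, the segment from $\mathbf X$ to $S_i(\mathbf X)$ lies in $\mathcal T_{\le\mathbf r}$, and by convexity $\Delta\le\Delta(\mathbf X)$ on it. It cannot meet the sphere of radius $\sigma/2$ about $\mathbf X^*$, where (4.3) gives $\Delta\ge\mu\sigma^2/16$. So all micro-iterates stay in $\mathcal B\subseteq\mathcal T_{\mathbf r}$.

*Step 2: a sweep as a chain.* By reversing the modes if necessary, it suffices to treat a sweep $\mathbf X_i=S_i(\mathbf X_{i-1})$, $i=1,\dots,d$, with $\mathbf X_0\in\mathcal B$. The $i$th step changes only the $i$th component and preserves the ranks. It therefore preserves $\mathcal L_k$ for $k<i$ and $\mathcal R_k$ for $k\ge i$. Consequently
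$$T_i(\mathbf X_{i-1})=\mathcal L_{i-1}(\mathbf X_d)\otimes\mathbb R^{n_i}\otimes\mathcal R_i(\mathbf X_0).$$
These are the spaces of Proposition 2.2 for $\mathbf X'=\mathbf X_d$ and $\mathbf X''=\mathbf X_0$. From now on $T$ denotes their sum, which contains every $\mathbf X_i$. Let $\mathbf Z$ minimize $J$ on $T$. We claim that
$$J(\mathbf X_0)-J(\mathbf Z)\le K\big(J(\mathbf X_0)-J(\mathbf X_d)\big).\tag{4.4}$$

For quadratic $J$ and $K=1+8\Gamma$, this is Lemma 3.4 with $A=P_T\nabla^2J|_T$ and $e_i=\mathbf X_i-\mathbf Z$.

For general $J$, put $g_i=\nabla J(\mathbf X_i)$. Optimality gives $P_{i-1}F_ig_i=0$, so by (2.2),
$$P_Tg_0=\sum_iP_{i-1}F_i(g_0-g_i)=\sum_k\Big(\sum_{i\ge k}P_{i-1}F_i\Big)(g_{k-1}-g_k).$$
The inner sums are orthogonal projections. Since $g_k\perp\mathbf X_{k-1}-\mathbf X_k$, the standard inequality for convex functions with $L$-Lipschitz gradient [10, Theorem 2.1.5] reads
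$$\|g_{k-1}-g_k\|^2\le2L\big(J(\mathbf X_{k-1})-J(\mathbf X_k)\big).$$
Thus $\|P_Tg_0\|^2\le2Ld\,(J(\mathbf X_0)-J(\mathbf X_d))$. Strong convexity on $T$ gives $J(\mathbf X_0)-J(\mathbf Z)\le\|P_Tg_0\|^2/(2\mu)$. This proves (4.4) with $K=\kappa d$.

*Step 3: comparison with $\mathbf X^*$.* Let $\Delta_0=\Delta(\mathbf X_0)$ and $\mathbf R=(I-P_T)\mathbf X^*$. By (4.3), $\|\mathbf X_d-\mathbf X^*\|\,\|\mathbf X_0-\mathbf X^*\|\le4\Delta_0/\mu$. Lemma 4.3 now gives
$$\Delta(\mathbf Z)\le\Delta(\mathbf X^*-\mathbf R)\le|\langle\mathbf G,\mathbf R\rangle|+\frac L2\|\mathbf R\|^2\le\frac{4\eta}\mu\Delta_0+\frac{8\kappa}{\mu\sigma^2}\Delta_0^2\le\frac34\Delta_0.$$
Together with (4.4), this shows $J(\mathbf X_0)-J(\mathbf X_d)\ge\Delta_0/(4K)$. Induction over the sweeps and (4.3) complete the proof. ∎

## 5. Conclusions and perspectives

Under the assumptions of [15], the local contraction factor of TT-ALS is bounded in terms of the order and the condition number of the Hessian alone. The bound (1.2) is optimal up to absolute constants. For every fixed $\kappa>1$, the worst-case asymptotic number of symmetric sweeps per digit grows like $d^\alpha$ with $0<\alpha<1$. A polylogarithmic bound, as for classical Gauss–Seidel, is therefore impossible without further assumptions.

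Two questions remain open. First, our examples have ranks equal to $d$, and the worst case for ranks bounded independently of $d$ may be milder. Second, for the one-directional scheme the optimality concerns the contraction factor of a single sweep, which is the quantity in [15]. Its asymptotic rate is governed by the spectral radius of $E$, which obeys the same upper bound but may be smaller.
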